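# An Infinite Gap in the Condition Number Theorem for Convex Minimization

Claude

*Autonomous unpublished manuscript*

Convex minimization problems on a bounded convex subset of a reflexive Banach space are considered, with an interior solution at which the objective is Fréchet differentiable. Zolezzi bounded their distance to ill-conditioning from below by the reciprocal of the condition number. We determine how far this bound can be improved when the perturbed problems are convex and retain the given solution. If the space is isomorphic to a Hilbert space, the bound is an equality. In every other space, each well-conditioned problem can be changed away from its solution so that the distance becomes infinite. In infinite-dimensional $L^q$, $1<q<2$, this persists for the weaker distance given by the $\beta$-Hölder norm of the gradients whenever $\beta>q-1$. For $\beta\le q-1$ that distance vanishes for every positive condition number. A related estimate in finite dimensions is obtained with the sharp dependence on the dimension.

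**Keywords:** Condition number theorems, convex optimization, smooth bump functions, characterizations of Hilbert spaces.

**2020 Mathematics Subject Classification:** 49K40, 90C31, 46B20, 49J53.

## 1. Introduction

We study convex minimization problems under tilt perturbations in a reflexive Banach space $X$. Our purpose is to decide whether the condition number of such a problem controls its distance from the ill-conditioned convex problems. In [15] Zolezzi measures this distance by the uniform plus the Lipschitz norm of the difference of the gradients. Within suitable classes he proves
$$\text{distance to ill-conditioning}\ \ge\ 1/\text{condition number};\tag{1}$$
see [15, Theorem 4.1]. Equality holds for unconstrained convex quadratic forms on Banach spaces [14]. The upper bound in [15, Section 5] contains a factor depending on the problem, in particular on the Lipschitz constant of its gradient. Two-sided bounds under operator perturbations appear in [16].

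Exact formulas are also known for the radius of metric regularity, in finite dimensions [7] and in Asplund spaces [8] (see also [9]), and for the radius of local monotonicity in Hilbert spaces [6]. These radii are local. The distance of [15] involves the whole constraint set, on which the perturbed objective must remain convex.

We show that this difference is decisive. Consider problems with an interior solution at which the objective is Fréchet differentiable, and suppose that $X$ is not isomorphic to a Hilbert space. Then every well-conditioned objective agrees near its solution with one having the following property: *no convex problem at finite distance which retains that solution has a larger condition number*. The left-hand side of (1) is then infinite. It can be made arbitrarily large even if the solution is allowed to move. Conversely, (1) is an equality for every equivalent norm on a Hilbert space, when the solution is retained. We also find the exact range of Hölder distances for which the infinite lower bound survives.

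The closest geometric result we know is that a strongly convex function with Lipschitz derivative exists only on isomorphs of Hilbert spaces (see [3]). It shows that the factor in the upper bound of [15] degenerates in other spaces, but it gives no lower bound on the distance.

Our proof has two ingredients. The first is the maximum principle for smooth functions on spaces without smooth bumps, due to Bonic and Frampton [2] (see also [5, Chapter III]), which we apply to second differences. The second is a convex function with no curvature that a Hölder gradient could cancel. It is an infinite-dimensional relative of Zamfirescu's convex surfaces with curvature zero almost everywhere [13].

Section 2 fixes the setting. The lower bound is stated in section 3, and its converse, with the characterization of Hilbert spaces, in section 4. Section 5 treats the dependence on the dimension. All proofs are given in section 6.

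## 2. Notations, basic definitions and assumptions

Throughout, $X\ne\{0\}$ is a real reflexive Banach space and $K\subset X$ is closed, bounded and convex, with $0\in\operatorname{int}K$. As in [15], $T$ is the set of functions which are Gateaux differentiable on an open set containing $K$, and convex and lower semicontinuous on $K$.

For $f\in T$ and $p$ in a fixed ball centered at $0\in X^*$, let $S_f(p)$ be the set of minimizers of $f-\langle p,\cdot\rangle$ on $K$. It is nonempty, closed and convex. The condition number is
$$\operatorname{cond}f=\limsup_{p',p''\to0}\frac{\operatorname{hausd}[S_f(p'),S_f(p'')]}{\|p'-p''\|},$$
where hausd is the Hausdorff distance. We call $f$ *well-conditioned* if $\operatorname{cond}f<+\infty$, and denote by $IC$ the set of the remaining elements of $T$. Put
$$T_0=\{f\in T:\ \nabla f(0)=0,\ \|\nabla f(x)\|\to0\text{ as }x\to0\},\qquad IC_0=IC\cap T_0 .$$
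Thus $f\in T_0$ means that $0$ minimizes $f$ and that $f$ is Fréchet differentiable there.

For $0<\beta\le1$ and $h=f_2-f_1$ let
$$d_\beta(f_1,f_2)=\sup_{x\in K}\|\nabla h(x)\|+\sup_{x\ne y\in K}\frac{\|\nabla h(x)-\nabla h(y)\|}{\|x-y\|^\beta}\in[0,+\infty].$$
The distance of [15] is $d_1$. If $f\in T_0$, $\bar f\in T$, $d_\beta(f,\bar f)<+\infty$ and $\nabla\bar f(0)=0$, then $\bar f\in T_0$.

The bound (1) is stated in [15] for classes with *property Z*, whose members have the same gradient at $0$. Hence a lower bound for $d_1(f,IC_0)$ is valid within every such class containing $f\in T_0$. Conversely, a finite subset of $T_0$ has property Z if the solutions of its members tend to $0$ as $p\to0$. This is immediate from the definition in [15, Section 3].

A *bump* is a nonzero real function on $X$ with bounded support. We say that $X$ has *property* $H_\beta$ if it carries a bump with $\beta$-Hölder gradient. We use the following known facts.

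* **(F1)** Property $H_\beta$ is equivalent to the existence of an equivalent norm with modulus of smoothness of power type $1+\beta$. The derivative of such a norm is $\beta$-Hölder on the unit sphere [5, Sections IV.5 and V.3].
* **(F2)** A modulus of smoothness of power type $r$ implies type $r$, and a modulus of convexity of power type 2 implies cotype 2 [11, Section 1.e]. A space of type 2 and cotype 2 is isomorphic to a Hilbert space [10].
* **(F3)** Every reflexive space has an equivalent norm which is locally uniformly rotund and Fréchet differentiable off the origin [12], [5, Chapter VII].

We also need the standard regularized maximum (see [4, Lemma I.5.18]). For $\tau>0$ let $M_\tau(t_0,\dots,t_k)$ be the expectation of $\max_j(t_j+\tau\xi_j)$, where the $\xi_j$ are independent with a fixed smooth even density supported in $[-1,1]$. It has these properties.

* **(M1)** $M_\tau$ is smooth, convex and nondecreasing in each variable, and $\max_j t_j\le M_\tau\le\max_j t_j+\tau$.
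* **(M2)** Its partial derivatives have sum 1, and the $j$-th vanishes where $t_j<\max_it_i-2\tau$.
* **(M3)** $M_\tau=t_j$ where $t_j\ge t_i+2\tau$ for all $i\ne j$.

Finally we fix a bounded $C^2$ function $\theta\ge0$ on $\mathbb R$, with bounded derivative, such that $|\theta''|\le1$ and $\theta(t)=t^2/2$ for $|t|\le1$.

## 3. Lower bound

**Theorem 3.1.** *Let $0<\beta\le1$ and suppose that $X$ fails property $H_\beta$. Let $f\in T_0$ be well-conditioned and let $N>0$. Then there exists $F\in T_0$, equal to $f$ near $0$, with the following properties.*

*(a) If $\bar F\in T$ and $d_\beta(F,\bar F)<+\infty$, then $\bar F-F$ is convex near $0$. If moreover $\nabla\bar F(0)=0$, then $\operatorname{cond}\bar F\le\operatorname{cond}F=\operatorname{cond}f$. In particular*
$$d_\beta(F,IC_0)=+\infty .$$

*(b) $d_\beta(F,IC)\ge N$.*

By (b), the failure of an upper bound is not caused by the normalization in property Z. There is no conflict with [15, Section 5], because $\nabla F$ is not Lipschitz on $K$: otherwise the zero function would be at finite distance from $F$.

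The solution mappings of $f$ and $F$ coincide near $0$. The next example therefore shows that no redefinition of the condition number through local data can restore an exact formula in every space.

**Example 3.2.** Let $1<q<2$ and $X=\ell_q$. Write $x=(t,y)$, where $t$ is the first coordinate, and put
$$w(y)=\|y\|^q,\qquad f(t,y)=t^2/2+w(y).$$
Then $\operatorname{cond}f=1$ and $d_1(f,IC_0)=1$, as verified in section 6. Since $\ell_q$ is not of type 2, it fails $H_1$. Hence some $F\in T_0$ agrees with $f$ near $0$ and has $d_1(F,IC_0)=+\infty$. □

## 4. Condition number theorems

The assumption on $X$ in Theorem 3.1 cannot be weakened.

**Theorem 4.1.** *Suppose that $X$ has property $H_\beta$. Let $f\in T_0$ and $0<\operatorname{cond}f<+\infty$. Then*
$$d_\beta(f,IC_0)=\begin{cases}1/\operatorname{cond}f&\text{if }\beta=1,\\ 0&\text{if }\beta<1.\end{cases}$$
*The infimum is unchanged if only those $\bar f\in IC_0$ are admitted for which $\{f,\bar f\}$ has property Z.*

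For $\beta=1$ the formula also holds when $\operatorname{cond}f=0$, with both sides infinite; see (3) below.

**Corollary 4.2.** *Suppose that the set $W=\{f\in T_0:0<\operatorname{cond}f<+\infty\}$ is nonempty. The following are equivalent.*

1. *$X$ is isomorphic to a Hilbert space.*
2. *$d_1(f,IC_0)=1/\operatorname{cond}f$ for every $f\in W$.*
3. *$d_1(f,IC_0)<+\infty$ for every $f\in W$.*
4. *There is a real-valued function $\Phi$ such that $d_1(f,IC)\le\Phi(\operatorname{cond}f)$ for every $f\in W$.*

**Corollary 4.3.** *Let $X$ be an infinite-dimensional space $L^q(\mu)$, $1<q<2$. Then $W\neq\emptyset$. If $0<\beta\le q-1$, then $d_\beta(f,IC_0)=0$ for every $f\in W$. If $q-1<\beta\le1$, every $f\in W$ agrees near $0$ with some $F\in W$ such that $d_\beta(F,IC_0)=+\infty$.*

## 5. Dependence on the dimension

Theorem 4.1 applies to every finite-dimensional space. The obstruction of section 3 is nevertheless visible there: at a bounded distance, the set of minimizers may be forced to be small.

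Fix $1<q<2$. Give $\mathbb R\times\mathbb R^n$ the $\ell_q$ norm and, with $w(y)=\|y\|^q$, let
$$K=\{(t,y):|t|\le1,\ \|y\|\le2\},\qquad f_n(t,y)=w(y)+M_{1/4}\big(t^2/2,\ w(y)-1\big).$$
By (M3), on $K$ we have
$$f_n=t^2/2+w\ \text{ where }w\le1/2,\qquad f_n=2w-1\ \text{ where }w\ge2.\tag{2}$$

**Theorem 5.1.** *For every $n\ge1$ we have $f_n\in T_0$ and $\operatorname{cond}f_n=d_1(f_n,IC_0)=1$. For every $L>1$ there is $c=c(q,L)>0$ such that, for all $n$,*
$$c\,n^{\frac12-\frac1q}\le\sup\{\operatorname{diam}S_{\bar f}(0):\bar f\in T_0,\ d_1(f_n,\bar f)\le L\}\le6\sqrt L\;n^{\frac12-\frac1q}.$$

## 6. Proofs

For $f\in T$ and $u\in\operatorname{int}K$, let $m(f,u)$ be the supremum of all $a\ge0$ such that
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge a\|x-y\|^2$$
for all $x,y$ near $u$. Where this inequality holds we call $f$ *strongly convex with constant $a$*. The first lemma is a local form of the standard duality between strong convexity and smoothness.

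**Lemma 6.1.** *If $f\in T$, $u\in\operatorname{int}K$ and $\nabla f(u)=0$, then $\operatorname{cond}f\le1/m(f,u)$. If $f\in T_0$, then $\operatorname{cond}f=1/m(f,0)$.*

**Proof.** Let $f$ be strongly convex with constant $a>0$ on a closed ball in $K$ with center $u$ and radius $r$. On that ball $f(x)\ge f(u)+a\|x-u\|^2/2$. If $\|p\|<ar/2$, convexity forces every $x\in S_f(p)$ into the open ball, so $\nabla f(x)=p$. Hence $S_f$ is single-valued and $(1/a)$-Lipschitz near $0$.

Now let $f\in T_0$ and $\operatorname{cond}f<\kappa<+\infty$. Then $S_f$ is $\kappa$-Lipschitz on an open ball $P$ centered at $0$. Take $p\in P$, $x,y\in S_f(p)$ and $e\in X^*$. There are $x_t\in S_f(p+te)$ with $x_t\to x$ as $t\downarrow0$. Monotonicity gives $\langle e,x_t-y\rangle\ge0$, hence $\langle e,x-y\rangle\ge0$. As $e$ is arbitrary, $x=y$.

So $S_f$ is a $\kappa$-Lipschitz selection on $P$ of the subdifferential of $\varphi(p)=\max_K(\langle p,\cdot\rangle-f)$. Given $x,y$ near $0$, let $p=\nabla f(y)$ and choose $e$ with $\|e\|=\|x-y\|/\kappa$ and $\langle e,x-y\rangle=\|x-y\|^2/\kappa$. Since $f\in T_0$, both $p$ and $p+e$ lie in $P$. Therefore
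$$\langle p+e,x\rangle-f(x)\le\varphi(p+e)\le\langle p+e,y\rangle-f(y)+\kappa\|e\|^2/2 .$$
This reads $f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\|x-y\|^2/(2\kappa)$. Exchanging $x$ and $y$ and adding, we get $m(f,0)\ge1/\kappa$. □

Since $m(\bar f,0)\ge m(f,0)-d_1(f,\bar f)$ whenever the distance is finite, we recover (1) in the form
$$d_1(f,IC_0)\ge1/\operatorname{cond}f\qquad(f\in T_0).\tag{3}$$

The next lemma propagates convexity from a shell to the ball it surrounds. The composition argument is that of [2].

**Lemma 6.2.** *Suppose that $X$ fails $H_\beta$. Let $|\cdot|$ be an equivalent norm and $0<R'<R$. If $h$ has $\beta$-Hölder gradient on $U=\{|x|<R\}$ and is locally convex on $\{R'<|x|<R\}$, then $h$ is convex on $U$.*

**Proof.** Fix $R'<r_1<r_2<R$ and $v$ with $|v|<\min\{r_1-R',R-r_2\}$. The function
$$u(x)=2h(x)-h(x+v)-h(x-v),\qquad|x|<r_2,$$
has a bounded $\beta$-Hölder gradient. Moreover $u(x)\le0$ if $|x|\ge r_1$, since the segment $[x-v,x+v]$ then lies in the shell.

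Suppose that $u(x_0)>0$. Take a smooth $\chi$ with compact support in $(0,+\infty)$ and $\chi(u(x_0))=1$. Then $\chi\circ u$, extended by $0$, is a bump with $\beta$-Hölder gradient, a contradiction. So $u\le0$ for all small $v$. The continuous function $h$ is thus locally midpoint convex, hence convex, on $\{|x|<r_2\}$. Let $r_2\to R$. □

Call a function $g$ on $X$ *flat* if the following holds for every open convex set $V$: whenever $h$ has a Hölder gradient on $V$, of any positive exponent, and $g+h$ is convex on $V$, then $h$ is convex on $V$. Flatness is preserved by dilations, positive multiples and the addition of constants.

**Lemma 6.3.** *Let $X$ be infinite-dimensional, let $|\cdot|$ be a norm as in (F3), and put $\nu(x)=|x|^2$. There exists a flat convex $C^1$ function $g$ on $X$ with $\nu\le g\le\nu+1$.*

**Proof.** *Step 1: one segment.* Let $G\in C^1(X)$ be such that $G-c\nu$ is convex for some $c>0$. Let $I=[a,b]$, $a\ne b$, and $0<\varepsilon<1$. We construct a convex $C^1$ function $G_I$ such that:

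(i) $G_I(x)=G(x)$ if $\operatorname{dist}(x,I)\ge\varepsilon$;

(ii) $0\le G_I-G\le\varepsilon$ and $\|\nabla G_I-\nabla G\|\le\varepsilon$ on $X$;

(iii) there are finitely many disjoint closed intervals $J_i\subset[0,1]$, with $\sum_i(\operatorname{length}J_i)^\varepsilon\le\varepsilon$, such that $t\mapsto G_I(a+t(b-a))$ is affine on each component of $[0,1]\setminus\bigcup_iJ_i$.

For $z\in I$ let $\ell_z$ be the tangent affine function of $G$ at $z$. There is $\eta\in(0,\varepsilon/2)$ such that, for $z\in I$ and $x\in X$,
$$G(x)-\ell_z(x)\le2\eta\ \Longrightarrow\ \|x-z\|<\varepsilon\ \text{ and }\ \|\nabla G(x)-\nabla G(z)\|<\varepsilon.\tag{4}$$
Indeed, suppose that $z_k\to z$ in $I$ and $G(x_k)-\ell_{z_k}(x_k)\to0$. Since $G-c\nu$ is convex,
$$\nu(x_k)-\nu(z_k)-\langle\nabla\nu(z_k),x_k-z_k\rangle\to0 .$$
So $(x_k)$ is bounded, and the same limit holds with $z$ in place of $z_k$. That expression dominates $\nu(x_k)+\nu(z)-2\nu((x_k+z)/2)\ge0$. Local uniform rotundity gives $x_k\to z$. Now (4) follows from the compactness of $I$ and the continuity of $\nabla G$.

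Choose distinct $z_1,\dots,z_k\in I$ with $\max_j\ell_{z_j}>G-\eta/2$ on $I$. For $0<\tau<\eta/4$ put
$$G_I=M_\tau(G,\ \ell_{z_1}+\eta,\dots,\ell_{z_k}+\eta).$$
If $G(x)-\ell_{z_j}(x)>2\eta$, then $\ell_{z_j}(x)+\eta<G(x)-2\tau$. So (4) and (M3) give (i). By (M2), $\nabla G_I(x)$ is a convex combination of $\nabla G(x)$ and of those $\nabla G(z_j)$ to which (4) applies. Together with (M1), this gives (ii).

On $I$ the largest of the functions $\ell_{z_j}+\eta$ exceeds $G+2\tau$. Their slopes along $I$ are distinct, because $G$ is strictly convex. Hence the parameters $t$ at which two of them differ by at most $2\tau$ form at most $k^2$ closed intervals, of total length $O(\tau)$. On each remaining interval $G_I$ equals a single $\ell_{z_j}+\eta$, by (M3). A small $\tau$ gives (iii).

*Step 2: a dense system of segments.* We construct families $\mathcal I_1,\mathcal I_2,\dots$ of nondegenerate segments such that:

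* distinct members of $\mathcal I_n$ are at distance at least $1/(4n)$;
* members of different families are disjoint;
* for all $a,b\in X$ there is $[a',b']\in\mathcal I_n$ with $\|a-a'\|<1/n$ and $\|b-b'\|<1/n$.

Let $\lambda$ be the density character of $X$, regarded as an initial ordinal. Let $(a_\gamma,b_\gamma)_{\gamma<\lambda}$ be dense in $X\times X$, with $a_\gamma\ne b_\gamma$. Given the earlier families, we choose the members $[a_\gamma,b_\gamma]+z_\gamma$ of $\mathcal I_n$ by recursion on $\gamma$.

Let $Y$ be the closed span of $a_\gamma$, $b_\gamma$ and the members of $\mathcal I_n$ already chosen. It is finite-dimensional or has density character less than $\lambda$, so $Y\ne X$. By Riesz's lemma, the open set
$$\{z:\|z\|<1/(2n),\ \operatorname{dist}(z,Y)>1/(4n)\}$$
contains a point $z'$. The earlier families are locally finite, so some neighborhood of the compact set $[a_\gamma,b_\gamma]+z'$ meets only finitely many of their members. Choose $z_\gamma$ close to $z'$ and outside the finite-dimensional span of these members, $a_\gamma$ and $b_\gamma$. The three properties follow.

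*Step 3: the function $g$.* Let $E_n$ be the union of the segments of $\mathcal I_1,\dots,\mathcal I_n$, a closed set, with $E_0=\emptyset$. Put $g_0=0$. Given a convex $C^1$ function $g_{n-1}$, apply Step 1 to $G=g_{n-1}+2^{-n}\nu$ and to each $I\in\mathcal I_n$, with
$$0<\varepsilon_I<\min\{2^{-n},\ 1/(12n),\ \operatorname{dist}(I,E_{n-1})\}.$$
Let $g_n=\sup_{I\in\mathcal I_n}G_I$. The sets $\{G_I\ne G\}$ are at mutual distance at least $1/(12n)$, so $g_n$ locally equals a single $G_I$. Thus $g_n$ is convex and $C^1$.

The difference $u_n=g_n-G$ vanishes on $E_{n-1}$ and satisfies $0\le u_n\le2^{-n}$ and $\|\nabla u_n\|\le2^{-n}$. Therefore
$$g=\lim_n g_n=\nu+\sum_nu_n$$
is convex and $C^1$, with $\nu\le g\le\nu+1$, and
$$g=g_n+2^{-n}\nu\quad\text{on every }I\in\mathcal I_n.\tag{5}$$

*Step 4: flatness.* Let $g+h$ be convex on $V$, where $\nabla h$ is $\beta$-Hölder with constant $L$. Given $a,b\in V$, take $I_n=[a_n,b_n]\in\mathcal I_n$ with $a_n\to a$ and $b_n\to b$. For large $n$ we have $I_n\subset V$ and $\varepsilon_{I_n}\le\beta$. Put $v_n=b_n-a_n$ and
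$$\sigma_n(t)=\langle\nabla(h+2^{-n}\nu)(a_n+tv_n),v_n\rangle,\qquad0\le t\le1 .$$
By (5) and (iii), the continuous function $\sigma_n$ is nondecreasing on each interval complementary to the $J_i$. Its increment over $J_i$ is at least $-L\|v_n\|^{1+\beta}(\operatorname{length}J_i)^\beta$. Hence
$$\sigma_n(1)-\sigma_n(0)\ge-L\|v_n\|^{1+\beta}2^{-n}.$$
In the limit $\langle\nabla h(b)-\nabla h(a),b-a\rangle\ge0$, so $h$ is convex on $V$. □

**Proof of Theorem 3.1.** Since $X$ fails $H_\beta$, it is infinite-dimensional. Take $|\cdot|$ and $g$ from Lemma 6.3. We may assume $f(0)=0$, so $f\ge0$ on $K$. By Lemma 6.1 there is $r>0$ such that $U=\{|x|<6r\}\subset K$ and $f$ is bounded and strongly convex on $U$, with a positive constant.

Let $f_1(x)=f(x)+C\,(\max\{|x|-r,0\})^2$, with $C$ so large that
$$f_1(x)>N\|x\|\quad\text{for }x\in K,\ |x|\ge2r.\tag{6}$$
Put $A=1+\sup_Uf_1$ and
$$\tilde g(x)=A\,(g(x/r)-13),\qquad F=M_1(f_1,\tilde g).$$
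By (M1), $F\in T$ and $F\ge f_1$. We have $\tilde g\le-3A$ for $|x|\le3r$ and $\tilde g\ge3A$ for $|x|\ge4r$. Hence, by (M3),
$$F=f_1\ \text{ on }\{|x|\le3r\},\qquad F=\tilde g\ \text{ on }\{4r\le|x|<6r\}.$$
In particular $F=f$ on $\{|x|\le r\}$. So $F\in T_0$, and $\operatorname{cond}F=\operatorname{cond}f$ by Lemma 6.1.

Let $\bar F\in T$ with $d_\beta(F,\bar F)<+\infty$, and put $h=\bar F-F$. On every open ball contained in $\{4r<|x|<6r\}$, the function $\tilde g+h=\bar F$ is convex. Since $\tilde g$ is flat, $h$ is locally convex on this shell. By Lemma 6.2, $h$ is convex on $U$. Consequently
$$m(\bar F,u)\ge m(f,u)>0\quad\text{for }|u|<3r.\tag{7}$$
If $\nabla\bar F(0)=0$, then (7) and Lemma 6.1 give $\operatorname{cond}\bar F\le1/m(f,0)=\operatorname{cond}f$. This proves (a).

For (b), suppose that $d_\beta(F,\bar F)\le N$ and take $u\in S_{\bar F}(0)$. From $\bar F(u)\le\bar F(0)$ we get
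$$f_1(u)\le F(u)\le h(0)-h(u)\le N\|u\|.$$
By (6), $|u|<2r$. Thus $u\in\operatorname{int}K$ and $\nabla\bar F(u)=0$. By (7) and Lemma 6.1, $\bar F$ is well-conditioned. □

**Verification of Example 3.2.** The bound on the second derivative of $|\cdot|^q$, followed by Hölder's inequality, gives for $y\neq z$
$$\begin{aligned}\langle\nabla w(y)-\nabla w(z),y-z\rangle&\ge q(q-1)\sum_{y_i\ne z_i}(|y_i|+|z_i|)^{q-2}(y_i-z_i)^2\\&\ge q(q-1)(\|y\|+\|z\|)^{q-2}\|y-z\|^2 .\end{aligned}$$
So, for every $\Lambda>0$, $w$ is strongly convex with constant $\Lambda$ near $0$. Since $\|(t,y)\|^2\le(1+1/\Lambda)(t^2+\Lambda\|y\|^2)$, we get $m(f,0)\ge1$. The $t$-axis shows that equality holds, so $\operatorname{cond}f=1$.

For $s>0$ the function $f(t,y)-s^2\theta(t/s)$ belongs to $T_0$ and is constant along the $t$-axis near $0$. It is ill-conditioned by Lemma 6.1, and its $d_1$-distance from $f$ is at most $1+O(s)$. Together with (3), this gives $d_1(f,IC_0)=1$. □

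**Proof of Theorem 4.1.** As is usual for radius theorems [8, 9], we add perturbations supported in disjoint balls. Here each must also preserve convexity.

Let $m=m(f,0)=1/\operatorname{cond}f$. Fix $\varepsilon>0$ and $0<a_1<a_2<\cdots$ with $a_n\to m$.

We choose radii $r_n$, points $c_n$ and unit vectors $v_n$ inductively. Take $r_n>0$, with $r_n<\|c_{n-1}\|/2$ if $n>1$, such that $f$ is strongly convex with constant $a_{n+1}$ on the open ball $B(0,r_n)\subset K$. There are $x\ne y$ in $B(0,r_n/2)$ with
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle<(m+1/n)\|x-y\|^2 .$$
Put $v_n=(x-y)/\|x-y\|$. The function $t\mapsto\langle\nabla f(y+tv_n),v_n\rangle$ is nondecreasing on $[0,\|x-y\|]$. Hence it has a derivative less than $m+1/n$ on a set of positive measure. So there is $c_n\in[y,x]\setminus\{0\}$ with
$$\lim_{t\to0}\frac{\langle\nabla f(c_n+tv_n)-\nabla f(c_n),v_n\rangle}{t}<m+\frac1n.\tag{8}$$
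The balls $B_n=B(c_n,\|c_n\|/2)\subset B(0,r_n)$ are disjoint, and $c_n\to0$.

Let $|\cdot|$ be a norm as in (F1), with derivative $j$, and set $j(0)=0$. Fix $n$. Put $\psi(x)=\chi(|x-c_n|)$, where $\chi$ is smooth and nonincreasing, equals 1 near $0$, and vanishes early enough that $\operatorname{supp}\psi\subset B_n$. Then $\nabla\psi$ is bounded and $\beta$-Hölder. With $x'=x-c_n$ and $y'=y-c_n$,
$$\nabla\psi(x)-\nabla\psi(y)=\chi'(|x'|)\big(j(x')-j(y')\big)+\big(\chi'(|x'|)-\chi'(|y'|)\big)j(y').$$
Since $\chi'\le0$ and $j$ is monotone,
$$\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle\le C\|x-y\|^2.\tag{9}$$
Here and below in this proof, $C$ may depend on $n$ but not on the parameter $s\in(0,1)$ introduced next.

Take $e_n\in X^*$ with $\|e_n\|=\langle e_n,v_n\rangle=1$, and set
$$u(x)=s^2\theta(\langle e_n,x-c_n\rangle/s),\qquad h_n=a_nu\psi .$$
We have $0\le u\le Cs^2$ and $\|\nabla u\|\le Cs$, and $\nabla u$ is 1-Lipschitz. Write
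$$\nabla h_n(x)-\nabla h_n(y)=a_n\big[R+u(x)(\nabla\psi(x)-\nabla\psi(y))\big],$$
where $R=\psi(x)\nabla u(x)-\psi(y)\nabla u(y)+(u(x)-u(y))\nabla\psi(y)$. Then
$$\|R\|\le\min\{(1+Cs)\|x-y\|,\ Cs\}.$$
Using (9) and $u\ge0$, we can therefore fix $s$ so small that:

* $\langle\nabla h_n(x)-\nabla h_n(y),x-y\rangle\le a_{n+1}\|x-y\|^2$ for all $x,y$;
* $\|\nabla h_n(x)\|\le\varepsilon2^{-n}$ and $0\le h_n(x)\le a_1\|x\|^2/4$ for all $x$;
* the $\beta$-Hölder constant of $\nabla h_n$ is at most $m$ if $\beta=1$, and at most $\varepsilon2^{-n}$ if $\beta<1$.

Let $h=\sum_nh_n$ and $\bar f=f-h$. Then $h$ is $C^1$ and $\nabla h(0)=0$. Each function $f-h_1-\dots-h_n$ is locally convex on $K$, hence convex. So $\bar f\in T_0$.

If $\beta=1$, the gradients of the partial sums of $h$ are locally, hence globally, $m$-Lipschitz. Thus $d_1(f,\bar f)\le m+\varepsilon$. If $\beta<1$, then $d_\beta(f,\bar f)\le2\varepsilon$.

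Near $c_n$ we have $h(x)=a_n\langle e_n,x-c_n\rangle^2/2$. So (8) gives
$$m(\bar f,0)\le\lim_n(m+1/n-a_n)=0,$$
and $\bar f\in IC_0$ by Lemma 6.1. Together with (3), this proves the formula.

Finally, $\bar f(x)\ge\bar f(0)+a_1\|x\|^2/4$ near $0$. Hence the solutions of both problems tend to $0$ with $p$, and $\{f,\bar f\}$ has property Z. □

**Proof of Corollary 4.2.** An isomorph of a Hilbert space has property $H_1$, so 1 implies 2 by Theorem 4.1. Clearly 2 implies 3 and 4. If 3 or 4 holds, Theorem 3.1 shows that $X$ has $H_1$. Then $X$ has type 2 by (F1) and (F2). It remains to show that $X$ has cotype 2.

Take $f\in W$. On a small closed ball $B$ centered at $0$, the function $\varphi(x)=f(x)+f(-x)-2f(0)$ is even, Lipschitz and strongly convex with some constant $a>0$. For small $c>0$ the set $D=\{x\in B:\varphi(x)\le c\}$ lies in $\frac12B$ and is the unit ball of an equivalent norm. For $x,y\in D$,
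$$\varphi\big((x+y)/2\big)\le c-a\|x-y\|^2/8 .$$
Since $\varphi$ is Lipschitz, $D$ contains the ball with center $(x+y)/2$ and radius $c'\|x-y\|^2$, for a fixed $c'>0$. This norm has modulus of convexity of power type 2, and (F2) gives 1. □

**Proof of Corollary 4.3.** The function $f(x)=\|x\|^2/2$ is $C^1$ and strongly convex with constant $q-1$ [1]. Also $m(f,0)\le1$, so $f\in W$. The norm of $L^q$ has modulus of smoothness of power type $q$, and $L^q$ has no type larger than $q$, since it contains $\ell_q$. By (F1) and (F2), $H_\beta$ holds exactly for $\beta\le q-1$. Apply Theorems 3.1 and 4.1. □

**Proof of Theorem 5.1.** The first assertion follows from (M1), (2), the computation in Example 3.2, and Theorem 4.1. Put $\rho=n^{1/2-1/q}\le1$.

*Upper estimate.* Let $\bar f=f_n+h\in T_0$ with $d_1(f_n,\bar f)\le L$. If $x=(t,y)\in S_{\bar f}(0)$, then for small $\lambda>0$
$$0=\bar f(\lambda x)-\bar f(0)\ge\lambda^qw(y)-L\lambda^2\|x\|^2/2 .$$
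Hence $y=0$, and $S_{\bar f}(0)=[t_0-s,t_0+s]\times\{0\}$ for some $t_0$ and $s\ge0$. For $\|y\|\le2$ put
$$u(y)=h(t_0+s,y)+h(t_0-s,y)-2h(t_0,y).$$
By (2), $u(0)=-s^2$. By (2) and the convexity of $\bar f$, $u(y)\ge0$ when $\|y\|=2$. Since $\nabla u$ is $4L$-Lipschitz,
$$\min\{u(y+z),u(y-z)\}\le u(y)+2L\|z\|^2$$
whenever $\|y\pm z\|\le2$.

Starting from $0$, apply this successively with $z$ equal to $2n^{-1/q}$ times each of the $n$ coordinate vectors. We reach a point of norm 2 at which $u\le-s^2+8L\rho^2$. Thus $s^2\le8L\rho^2$, and $2s\le6\sqrt L\,\rho$.

*Lower estimate.* Let $|\cdot|_2$ be the Euclidean norm, so that $\rho\|y\|\le|y|_2\le\|y\|$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,1/4]$ and to 0 on $[1/2,+\infty)$. For $0<c<1$ put
$$s=c\rho,\qquad\psi(y)=\chi(|y|_2/\rho),\qquad h(t,y)=s^2\theta(t/s)\psi(y).$$
Below, $C$ and $C'$ denote absolute constants. The Hessian of $\psi$ has Euclidean norm at most $C\rho^{-2}$. Since $1-\psi\ge0$, Taylor's formula gives $|\nabla\psi|_2^2\le C\rho^{-2}(1-\psi)$. The second derivative of $t^2/2-h$ in a direction $(\tau,\eta)$ is therefore at least
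$$(1-\psi)\tau^2-Cc\sqrt{1-\psi}\,|\tau|\,|\eta|_2-Cc^2|\eta|_2^2\ \ge\ -C'c^2|\eta|_2^2 .$$
On $\{w<1/2\}$ the function $w(y)-q(q-1)|y|_2^2/2$ is convex. By (2), $\bar f=f_n-h$ is convex there if $C'c^2\le q(q-1)$. On $\{\|y\|>1/2\}$ we have $\bar f=f_n$. These two open sets cover $K$, so $\bar f\in T_0$.

The gradient and the Hessian of $h$ have Euclidean norms at most $Cc$ and $1+Cc$, respectively. The Euclidean norm is dominated by the $\ell_q$ norm and dominates its dual norm. Hence $d_1(f_n,\bar f)\le1+2Cc\le L$ for a small $c=c(q,L)$. Finally, $\bar f$ is constant on $[-s,s]\times\{0\}$, so $\operatorname{diam}S_{\bar f}(0)\ge2c\rho$. □
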